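# Convergence of Mask-Guided Gromov-Wasserstein: A Counterexample and an Elementary Proof via Cap Multipliers

Claude

*Autonomous unpublished manuscript*

## Abstract

Mask-Guided GW (Cheng et al., 2026) alternates between a transport plan and two masks that are capped by that plan. Its main theorem asserts finite length, convergence to a critical point, and rates determined by the Kurdyka–Łojasiewicz (KL) exponent. We show that all three assertions are false under the stated assumptions, already for a four-point and a two-point metric space. We therefore prove a corrected theorem, in which the transport step accounts for the multipliers of the caps and the descent error is the square of a summable sequence. The theorem covers all budgets and all proximal parameters. It applies to the unmodified algorithm under an explicit summability condition, and it gives linear convergence when the errors decay geometrically. The proof uses linear algebra on the faces of a polytope and one telescoping sum. It needs no semi-algebraic geometry, error-bound theorem, or abstract KL convergence theorem.

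## 1. Introduction

Graphs, shapes and point clouds often have to be compared without a common ambient space. The Gromov-Wasserstein (GW) distance (Mémoli, 2011) does this by seeking a coupling that distorts pairwise distances as little as possible. To limit the effect of corrupted distances, Cheng et al. (2026) subtract two budgeted masks from the coupling. They optimize the resulting objective by a block method, Mask-Guided GW, and their Theorem 4.1 is its convergence guarantee.

Their argument invokes the KL property of semi-algebraic functions and the abstract theorem of Attouch et al. (2013). The closest analyses that permit inexact descent (Sun et al., 2017; Liang & Yang, 2026) also use KL theory, together with an extra condition on the errors. Here the objective is a quadratic on a polytope, so one expects a more elementary argument.

However, **the theorem is false as printed, so it has no proof at its stated strength.** We disprove it and give an elementary proof of a corrected statement.

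### Our Contributions

Two difficulties have to be resolved.

- ***Challenge I: Coupled Constraints.*** The masks must lie below the plan. Stationarity in each block therefore need not imply joint stationarity.
- ***Challenge II: Inexact Descent.*** A descent error $\varepsilon_k$ permits a step of length $\sqrt{\varepsilon_k}$. It also lets the objective fall below its limiting value.

For Challenge I, we identify the missing term as the sum of the cap multipliers. For Challenge II, we prove a two-sided gradient inequality face by face and telescope the signed square root of the objective gap. Both devices have precedents: see Chen et al. (2026) for the reduction to faces, and Lai & Song (2025) for signed powers. Appendix A gives further credit.

The outcome is Theorem 4.2. Corollary 4.3 applies it to the unmodified algorithm, and Proposition 4.4 shows that a corrected transport step meets its hypothesis on every instance. Section 5 contains the counterexamples.

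## 2. The Formulation: Structurally Robust Gromov-Wasserstein Distance

**Variables and Constraints.** Fix distance matrices $C\in\mathbb R^{n\times n}$ and $D\in\mathbb R^{m\times m}$, a real-valued loss $L$, probability vectors $\mu,\nu$, and budgets $\eta_1,\eta_2\ge0$. The budgets are called $\epsilon_1,\epsilon_2$ by Cheng et al. Put

$$
\begin{aligned}
\Pi&=\{T\in\mathbb R_+^{n\times m}:T\mathbf 1=\mu,\ T^\top\mathbf 1=\nu\},\\
\mathcal S_i&=\{X\in\mathbb R_+^{n\times m}:\|X\|_1\le\eta_i\},\\
\mathcal D&=\{(T,\alpha,\beta)\in\Pi\times\mathcal S_1\times\mathcal S_2:\alpha\le T,\ \beta\le T\}.
\end{aligned}
$$

Inequalities and $\|\cdot\|_1$ are entrywise. We call $\alpha\le T$ and $\beta\le T$ the *caps*. The set $\mathcal D$ is a nonempty polytope.

**Objective.** For $x=(T,\alpha,\beta)$, the problem is to minimize over $\mathcal D$ the quadratic

$$
\mathcal L(x)=\langle T-\alpha,A(T-\beta)\rangle,\qquad (AV)_{il}=\sum_{j,l'}L(C_{ij},D_{ll'})V_{jl'}.
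$$

Matrices and triples carry the Frobenius norm. We write $\|A\|$ for the operator norm and $A^*$ for the adjoint.

Let $\Phi$ equal $\mathcal L$ on $\mathcal D$ and $+\infty$ elsewhere. For $x\in\mathcal D$ we have $\partial\Phi(x)=\nabla\mathcal L(x)+\mathcal N_{\mathcal D}(x)$, where $\mathcal N$ denotes the normal cone. Thus $x$ is *critical*, meaning $0\in\partial\Phi(x)$, exactly when

$$
\langle\nabla\mathcal L(x),y-x\rangle\ge0\quad\text{for all }y\in\mathcal D. \tag{1}
$$

We say that $\Phi$ has *KL exponent* $\theta$ at $x^\star$ if $\operatorname{dist}(0,\partial\Phi(x))$ is at least a fixed positive multiple of $(\Phi(x)-\Phi(x^\star))^\theta$ for all $x\in\mathcal D$ near $x^\star$ with $\Phi(x)>\Phi(x^\star)$.

## 3. The Algorithm: Mask-Guided GW

The algorithm starts at $x^0=(\mu\nu^\top,0,0)$ and updates $T,\alpha,\beta$ in this order. Within iteration $k$ we write $\Delta T=T^{k+1}-T^k$, and likewise $\Delta\alpha,\Delta\beta,\Delta x$.

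### 3.1. T-step: An Inexact Oracle

Cheng et al. make three assumptions. Assumption C.1 concerns compactness and semi-algebraicity, and always holds. Assumption C.2 requires positive marginals and $T^k\ge c$ entrywise for a fixed $c>0$. Assumption C.3 requires $T^{k+1}\in\Pi$ and

$$
\begin{aligned}
\operatorname{dist}\big(0,\nabla_T\mathcal L(T^{k+1},\alpha^k,\beta^k)+\mathcal N_\Pi(T^{k+1})\big)&\le\varepsilon_k,\\
\mathcal L(x^k)-\mathcal L(T^{k+1},\alpha^k,\beta^k)&\ge c_T\|\Delta T\|^2-\varepsilon_k,
\end{aligned}\tag{2}
$$

where $c_T>0$, $\varepsilon_k>0$ and $\sum_k\varepsilon_k<\infty$.

### 3.2. α-step and β-step: Proximal Updates

Fix $\delta>0$. With gains $G^\alpha=A(T^{k+1}-\beta^k)$ and $G^\beta=A^*(T^{k+1}-\alpha^{k+1})$, the masks are

$$
\begin{aligned}
\alpha^{k+1}&=\operatorname*{arg\,max}_{\alpha\in\mathcal S_1,\ \alpha\le T^{k+1}}\ \langle G^\alpha,\alpha\rangle-\tfrac\delta2\|\alpha-\alpha^k\|^2,\\
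\beta^{k+1}&=\operatorname*{arg\,max}_{\beta\in\mathcal S_2,\ \beta\le T^{k+1}}\ \langle G^\beta,\beta\rangle-\tfrac\delta2\|\beta-\beta^k\|^2.
\end{aligned}\tag{3}
$$

In particular, every $x^k$ lies in $\mathcal D$.

**Claim 3.1** (Cheng et al., 2026, Theorem 4.1; refuted in Section 5). *Under Assumptions C.1–C.3:*

1. *The iterates have finite length: $\sum_k\|x^{k+1}-x^k\|<\infty$.*
2. *Their limit $x^\star$ is critical for $\Phi$.*
3. *If $\Phi$ has KL exponent $\theta$ at $x^\star$, then $\|x^k-x^\star\|$ decays geometrically when $\theta\le1/2$, and is $O(k^{-(1-\theta)/(2\theta-1)})$ when $1/2<\theta<1$.*

## 4. Theoretical Analysis

Section 4.1 introduces the cap multipliers and the corrected hypothesis. Section 4.2 states the results, and Section 4.3 proves the main theorem.

### 4.1. Setup: Cap Multipliers and the Corrected T-step

The normal cone of an intersection of polyhedra is the sum of their normal cones (Rockafellar, 1970, Corollary 23.8.1). Hence $\mathcal N_{\mathcal D}(T,\alpha,\beta)$ consists of the vectors

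$$
(\xi_T-\lambda_\alpha-\lambda_\beta,\ \ \xi_\alpha+\lambda_\alpha,\ \ \xi_\beta+\lambda_\beta), \tag{4}
$$

where $\xi_T\in\mathcal N_\Pi(T)$, $\xi_\alpha\in\mathcal N_{\mathcal S_1}(\alpha)$, $\xi_\beta\in\mathcal N_{\mathcal S_2}(\beta)$, and

$$
\lambda_\alpha,\lambda_\beta\ge0,\qquad\langle\lambda_\alpha,T-\alpha\rangle=\langle\lambda_\beta,T-\beta\rangle=0.
$$

By the same rule, feasible masks solve the concave problems (3) exactly when

$$
G^\alpha-\delta\Delta\alpha=\xi_\alpha+\lambda_\alpha,\qquad G^\beta-\delta\Delta\beta=\xi_\beta+\lambda_\beta \tag{5}
$$

for some such vectors at $x^{k+1}$. Fix any choice of them and define

$$
\Lambda_k=\lambda_\alpha+\lambda_\beta,\qquad f_k(T)=\mathcal L(T,\alpha^k,\beta^k)-\langle\Lambda_k,T\rangle.
$$

The matrix $\Lambda_k$ appears in the first component of (4), but not in (2). We restore it and square the descent error.

**Assumption 4.1** (Corrected T-step). There are $a>0$, $b\ge0$ and a summable sequence $e_k\ge0$ such that $T^{k+1}\in\Pi$ and

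$$
\begin{aligned}
\operatorname{dist}\big(0,\nabla f_k(T^{k+1})+\mathcal N_\Pi(T^{k+1})\big)&\le b\|\Delta T\|+e_k,\\
f_k(T^k)-f_k(T^{k+1})&\ge a\|\Delta T\|^2-e_k^2.
\end{aligned}\tag{6}
$$

The plans need not be strictly positive.

### 4.2. Main Convergence Theorem

**Theorem 4.2** (Convergence and rate). *Let the masks be updated by (3), let Assumption 4.1 hold, and put $E_k=\sum_{j\ge k}e_j$.*

1. ***Finite length and convergence.*** *We have $\sum_k\|x^{k+1}-x^k\|<\infty$, and $x^k$ converges to a critical point $x^\star$ of $\Phi$.*
2. ***Rate.*** *The function $\Phi$ has KL exponent $1/2$ at $x^\star$, and for some $q\in(0,1)$,*

$$
\|x^k-x^\star\|=O\big(q^k+E_{\lfloor k/2\rfloor}\big).
$$

Thus convergence is linear if the errors decay geometrically, and has order $k^{-s}$ if $E_k=O(k^{-s})$. Each rate in Claim 3.1 holds as soon as the error tail has that kind of decay.

Call a matrix *additive* if its entries have the form $u_i+v_l$. Let $\gamma_k$ be the distance from $\Lambda_k$ to the subspace of additive matrices.

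**Corollary 4.3** (The unmodified algorithm). *Suppose that (2) and (3) hold and that*

$$
\sum_k\big(\sqrt{\varepsilon_k}+\gamma_k\big)<\infty. \tag{7}
$$

*Then Theorem 4.2 applies with $e_k=O(\sqrt{\varepsilon_k}+\gamma_k)$. One can take $\gamma_k=0$ whenever no cap is active at $x^{k+1}$. One can do so for every $k$ if Assumption C.2 holds and $\eta_1,\eta_2\le c$.*

Section 5 shows that neither summand in (7) can be dropped.

**Proposition 4.4** (The corrected step always exists). *Fix any instance, any $\delta>0$ and any $\rho>\|A\|$. For every $x^k\in\mathcal D$ there is $x^{k+1}\in\mathcal D$ satisfying (3) and (6) with $a=\rho-\|A\|$, $b=\rho+2\|A\|$ and $e_k=0$.*

Iterating this step gives linear convergence to a critical point for arbitrary budgets.

### 4.3. Proof of Theorem 4.2

We use three lemmas. Appendix B proves them, as well as Corollary 4.3 and Proposition 4.4.

**Lemma 4.5** (Sufficient decrease). *Under the hypotheses of Theorem 4.2, with $\rho_1=\min(a,\delta)$,*

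$$
\Phi(x^k)-\Phi(x^{k+1})\ge\rho_1\|\Delta x\|^2-e_k^2.
$$

**Lemma 4.6** (Subgradient bound). *Under the same hypotheses, with $\rho_2=b+3\|A\|+2\delta$,*

$$
\operatorname{dist}(0,\partial\Phi(x^{k+1}))\le\rho_2\|\Delta x\|+e_k.
$$

**Lemma 4.7** (Finitely many levels). *There are a finite set $\mathcal V\subset\mathbb R$ and $\kappa>0$ such that*

$$
\operatorname{dist}(\Phi(x),\mathcal V)\le\kappa\operatorname{dist}(0,\partial\Phi(x))^2\quad\text{for all }x\in\mathcal D.
$$

**(1). Convergence of the objective values.** By Lemma 4.5 we can define $\sigma_k\ge0$ by

$$
\sigma_k^2=\Phi(x^k)-\Phi(x^{k+1})+2e_k^2\ \ge\ \rho_1\|\Delta x\|^2+e_k^2. \tag{8}
$$

Since $\Phi$ is bounded on $\mathcal D$ and $\sum e_k^2<\infty$, we have $\sum\sigma_k^2<\infty$. The increments of $\Phi(x^k)$ are therefore absolutely summable, so $\Phi(x^k)$ has a limit $\Phi^\star$.

Put $B=\sqrt\kappa\,(1+\rho_2/\sqrt{\rho_1})$. Lemmas 4.6 and 4.7 together with (8) give

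$$
\operatorname{dist}(\Phi(x^{k+1}),\mathcal V)\le B^2\sigma_k^2\to0.
$$

As $\mathcal V$ is finite, $\Phi^\star$ belongs to $\mathcal V$ and is eventually its nearest point to $\Phi(x^{k+1})$. Writing $r_k=\Phi(x^k)-\Phi^\star$, we obtain $K$ such that

$$
|r_{k+1}|\le B^2\sigma_k^2\qquad(k\ge K). \tag{9}
$$

**(2). Finite length and criticality.** Let

$$
\psi(r)=\operatorname{sgn}(r)\sqrt{|r|}=\int_0^r\frac{dt}{2\sqrt{|t|}},\qquad M=2\sqrt{B^2+1}.
$$

For $k\ge K$,

$$
\psi(r_{k+1})+\frac{\sigma_k}{M}\ \le\ \psi(r_{k+1}+\sigma_k^2)\ =\ \psi(r_k+2e_k^2)\ \le\ \psi(r_k)+2e_k. \tag{10}
$$

The first inequality is trivial if $\sigma_k=0$. Otherwise (9) shows that the integrand is at least $1/(M\sigma_k)$ on $[r_{k+1},r_{k+1}+\sigma_k^2]$. The equality is the definition of $\sigma_k$. For the last inequality, the integral over an interval of length $2e_k^2$ is largest when the interval is centered at zero, and it then equals $2e_k$.

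Summing (10) and using $r_k\to0$ gives

$$
\ell_k:=\sum_{j\ge k}\sigma_j\le M\big(\psi(r_k)+2E_k\big)<\infty\qquad(k\ge K). \tag{11}
$$

By (8), the iterates have finite length. Their limit $x^\star\in\mathcal D$ satisfies $\|x^k-x^\star\|\le\ell_k/\sqrt{\rho_1}$.

Lemma 4.6 now supplies $v_k\in\partial\Phi(x^{k+1})$ with $v_k\to0$. For every $y\in\mathcal D$ we have $\langle\nabla\mathcal L(x^{k+1})-v_k,\,y-x^{k+1}\rangle\ge0$. Passing to the limit gives (1) at $x^\star$.

**(3). The rate.** By (9), $\psi(r_{k+1})\le B\sigma_k=B(\ell_k-\ell_{k+1})$. Substituting into (11) at index $k+1$ yields

$$
\ell_{k+1}\le p\,\ell_k+2ME_{k+1},\qquad p=\frac{MB}{1+MB}<1.
$$

Iterating from $h=\lfloor k/2\rfloor\ge K$ gives $\ell_k\le p^{k/2}\ell_K+2ME_h/(1-p)$. This is the stated rate with $q=\sqrt p$.

Finally, for $x\in\mathcal D$ near $x^\star$, the point of $\mathcal V$ nearest to $\Phi(x)$ is $\Phi^\star=\Phi(x^\star)$. Lemma 4.7 is then the KL inequality with exponent $1/2$. $\square$

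## 5. Counterexamples

One pair of metric spaces refutes all three parts of Claim 3.1. Throughout, $\delta>0$ is arbitrary and the initialization is the prescribed one.

**Setup.** Take the squared loss, the four-cycle, and a two-point space:

$$
C=\begin{pmatrix}0&1&2&1\\1&0&1&2\\2&1&0&1\\1&2&1&0\end{pmatrix},\quad
D=\begin{pmatrix}0&3\\3&0\end{pmatrix},\quad
\mu=\tfrac18(3,1,3,1)^\top,\quad\nu=\tfrac15(1,4)^\top.
$$

Here $A=A^*$. Call a $4\times2$ matrix $V$ *periodic* if rows 3 and 4 repeat rows 1 and 2. We record it by $\widehat V$, twice its upper $2\times2$ block. For periodic $V$, direct expansion shows that $AV$ is periodic and

$$
(AV)_{il}=\operatorname{sum}(\widehat V)+\operatorname{row}_i(\widehat V)+3\operatorname{col}_{3-l}(\widehat V),\qquad i,l\in\{1,2\}. \tag{12}
$$

The terms denote the total sum, a row sum and a column sum. For example, $(AV)_{11}=2\widehat V_{11}+5\widehat V_{12}+\widehat V_{21}+4\widehat V_{22}$.

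In particular $AV$ is additive, so it is orthogonal to every difference of two couplings. The same is therefore true of $\nabla_T\mathcal L=A(2T-\alpha-\beta)$ at any periodic triple. Consequently, **for periodic masks, every periodic coupling has residual zero in (2), and all these couplings have the same loss.**

The updates (3) preserve periodicity. Indeed, their solutions are unique, and for periodic data the problems are invariant under the row permutation $(1\,3)(2\,4)$.

Define periodic couplings $T(s)$ by

$$
\widehat{T(s)}=\frac1{60}\begin{pmatrix}9&36\\3&12\end{pmatrix}+s\begin{pmatrix}1&-1\\-1&1\end{pmatrix},\qquad0\le s\le\frac1{40}.
$$

Then $T(0)=\mu\nu^\top$, all entries of $T(s)$ are at least $1/80$, and $\|T(s)-T(s')\|^2=2(s-s')^2$. Hence $T^k=T(s_k)$ satisfies Assumptions C.1–C.3, with $c=1/80$ and $c_T=1/2$, whenever

$$
s_0=0,\qquad s_k\in[0,1/40],\qquad|s_{k+1}-s_k|\le\sqrt{\varepsilon_k}. \tag{13}
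$$

### 5.1. Failure of Criticality

**Proposition 5.1.** *Let $\eta_1=\eta_2=1/6$. The run with $T^k=\mu\nu^\top$ for all $k$ satisfies Assumptions C.1–C.3 for every positive summable tolerance sequence. None of its accumulation points is critical.*

*Proof.* Condition (13) holds with $s_k=0$. Every accumulation point is a periodic triple $(T(0),\alpha,\beta)\in\mathcal D$. Suppose that one is critical.

Let $G$ be either $A(T(0)-\beta)$ or $A(T(0)-\alpha)$. Each mask has mass at most $1/6$, so (12) gives $G_{22}>0$ and, for $i,l\in\{1,2\}$,

$$
G_{1l}-G_{2l}\in\left[\tfrac12-\tfrac16,\ \tfrac12+\tfrac16\right],\qquad G_{i1}-G_{i2}\ge3\left(\tfrac35-\tfrac16\right)=\tfrac{13}{10}.
$$

Thus $G_{11}>G_{21}>G_{12}>G_{22}>0$. By (1), each mask maximizes its linear gain subject to its cap and budget. It must therefore fill the entries in this order, which forces

$$
\widehat\alpha=\widehat\beta=\frac1{60}\begin{pmatrix}9&0\\1&0\end{pmatrix}.
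$$

Now move the plan to $T(s)$ and move both masks with it:

$$
\widehat{\alpha(s)}=\widehat{\beta(s)}=\begin{pmatrix}\frac9{60}+s&0\\[2pt]\frac1{60}-s&0\end{pmatrix},\qquad
\widehat{T(s)}-\widehat{\alpha(s)}=\begin{pmatrix}0&\frac{36}{60}-s\\[2pt]\frac2{60}&\frac{12}{60}+s\end{pmatrix}.
$$

This segment lies in $\mathcal D$ for $0\le s\le1/60$. The derivative of $\mathcal L$ along it at $s=0$ is $2(G_{22}-G_{12})=-11/15<0$, contradicting (1). $\square$

### 5.2. Failure of Finite Length and of the Rate

**Proposition 5.2.** *Let $\eta_1=\eta_2=1/80$, so that one can take $\gamma_k=0$ on all runs given by (13).*

1. *For every positive summable sequence with $\sum\sqrt{\varepsilon_k}=\infty$, such as $\varepsilon_k=(k+1)^{-2}$, some run satisfying Assumptions C.1–C.3 does not converge.*
2. *For $\varepsilon_k=(k+1)^{-4}$, some run satisfying Assumptions C.1–C.3 converges to a critical point with KL exponent $1/2$, and its distance to that point has exact order $1/k$.*

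*Proof.* For part 1, move $s_k$ from $0$ to $1/40$ in steps $\sqrt{\varepsilon_k}$, shortening the last step if necessary. Return to $0$ in the same way, and repeat. Every crossing ends because $\sum\sqrt{\varepsilon_k}=\infty$. So (13) holds and both endpoints are visited infinitely often.

For part 2, take $s_k=k/(40(k+1))$, which satisfies (13). Corollary 4.3 gives a critical limit with exponent $1/2$, and the upper bound $O(1/k)$. The plan component gives $\|x^k-x^\star\|\ge\sqrt2/(40(k+1))$. $\square$

### 5.3. Analysis and Discussion

**Role of the inner solver.** Proposition 5.2 uses the freedom that Assumption C.3 leaves to the oracle. Proposition 5.1 needs no adversarial choice. The current plan has residual zero, so the stopping rule of Cheng et al. accepts it at once.

Running their Bregman inner iterations from that plan does not help. Multiplying entrywise by the entrywise exponential of a periodic additive matrix preserves periodicity and rank one. So does rescaling to either marginal. The only coupling of rank one is $\mu\nu^\top$.

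**Where the original argument breaks.** There are three separate gaps.

- The proof of their Lemma 4.3 compares the new mask with the old one, which may violate the new cap. Their Appendix C.5 notes this issue for greedy updates.
- The proof of their Lemma 4.4 combines block subdifferentials as though $\mathcal D$ were a product. This loses the term $-\lambda_\alpha-\lambda_\beta$ in (4).
- Theorem 2.9 of Attouch et al. (2013), which they then invoke, does not allow additive errors.

## 6. Conclusion

The printed guarantee for Mask-Guided GW fails because the caps couple the blocks and because summable descent errors control neither the length nor the rate. Under the corrected hypothesis, finite length and criticality follow from the face inequality and the chain (10), and the rate is linear up to the error tail.

Our results concern the proximal masks, as does the original theorem. We do not decide whether the unmodified method, with sufficiently small tolerances and binding caps, always converges to some possibly noncritical point. The step in Proposition 4.4 solves an affine variational inequality, and we make no claim about its cost.

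## Impact Statement

This note corrects a theoretical guarantee. It does not assess the reported empirical performance of Mask-Guided GW.

## A. Related Work

**Inexact Descent.** Attouch et al. (2013) allow relative errors, and Frankel et al. (2014) also allow additive errors in the subgradient bound. The closest framework is that of Sun et al. (2017), who start from inequalities of the form in Lemmas 4.5 and 4.6. They apply a uniformized KL inequality to an auxiliary function of one more variable. Besides summability, they require

$$
\sum_k\Big(\sum_{j\ge k}e_j^2\Big)^{1-1/\tau}<\infty\quad\text{for some }\tau>1.
$$

Liang & Yang (2026) impose the same condition for an inexact projected gradient method for GW.

Sun et al. treat general semi-algebraic functions, whereas we use the quadratic structure. In return we avoid the general KL theorem, its uniformization, the auxiliary function and the extra condition. For example, our theorem admits $e_k=1/((k+2)\log^2(k+2))$, which violates that condition. The mechanism of Proposition 5.2, drift along a flat direction, also appears in their paper.

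**Quadratics on Polyhedra.** The exponent $1/2$ is known. See Forti et al. (2006), and Li & Pong (2018, Corollary 5.2), whose route passes through the error bound of Luo & Tseng (1992). Chen et al. (2026) combine tangential gradient estimates over polyhedral cells, an approach related to the projection formula of Bolte et al. (2007). Lemma 4.7 is a global, two-sided form of the known inequality, proved by this kind of reduction.

**Length Estimates.** Bounding length by the change in a power of the objective gap is Łojasiewicz's classical idea. Lai & Song (2025) use the signed power and its Hölder continuity for nonmonotone subgradient sequences. Deriving rates from a recursion for the remaining length follows Attouch & Bolte (2009).

**Coupled Blocks.** It is well known that block methods can stall when the nonsmooth part of the objective is not separable; see Hong et al. (2015). Proposition 5.1 exhibits this within the assumptions of Cheng et al. The existence step in Proposition 4.4 is the standard fixed-point proof of the theorem of Hartman & Stampacchia (1966).

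## B. Missing Proofs

*Proof of Lemma 4.5.* Since $\alpha^k\in\mathcal S_1$, we have $\langle\xi_\alpha,\Delta\alpha\rangle\ge0$. Complementarity, $\lambda_\alpha\ge0$ and $\alpha^k\le T^k$ give

$$
\langle\lambda_\alpha,\Delta\alpha\rangle=\langle\lambda_\alpha,T^{k+1}-\alpha^k\rangle\ge\langle\lambda_\alpha,\Delta T\rangle.
$$

The loss is affine in $\alpha$. By (5), its decrease in the $\alpha$-step is therefore

$$
\langle G^\alpha,\Delta\alpha\rangle\ge\delta\|\Delta\alpha\|^2+\langle\lambda_\alpha,\Delta T\rangle.
$$

The same holds for $\beta$. By (6), the decrease of $\mathcal L$ in the $T$-step is at least $a\|\Delta T\|^2-e_k^2-\langle\Lambda_k,\Delta T\rangle$. When the three bounds are added, the multiplier terms cancel. $\square$

*Proof of Lemma 4.6.* Choose $\xi_T\in\mathcal N_\Pi(T^{k+1})$ attaining the distance in (6). Add the normal vector (4) to $\nabla\mathcal L(x^{k+1})$ and substitute (5). The result is

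$$
\big(\nabla f_k(T^{k+1})+\xi_T-A^*\Delta\alpha-A\Delta\beta,\ \ A\Delta\beta-\delta\Delta\alpha,\ \ -\delta\Delta\beta\big)\in\partial\Phi(x^{k+1}).
$$

Its norm is at most $(b+3\|A\|+2\delta)\|\Delta x\|+e_k$. $\square$

*Proof of Lemma 4.7.* The relative interiors of the finitely many faces cover $\mathcal D$. So it suffices to find one level and one constant for each face $F$.

Let $g$ be the restriction of $\mathcal L$ to the affine hull of $F$, and let $H$ be its constant Hessian. At a relative interior point $x$ of $F$, every vector of $\mathcal N_{\mathcal D}(x)$ is orthogonal to the directions of $F$. Hence $\|\nabla g(x)\|\le\operatorname{dist}(0,\partial\Phi(x))$.

If $\nabla g$ vanishes at some $z\in F$, take the level $g(z)$. Then $\nabla g(x)=H(x-z)$, and with $H^\dagger$ the pseudoinverse,

$$
|g(x)-g(z)|=\tfrac12\big|\langle\nabla g(x),H^\dagger\nabla g(x)\rangle\big|\le\tfrac12\|H^\dagger\|\,\|\nabla g(x)\|^2.
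$$

Otherwise $|g|/\|\nabla g\|^2$ is continuous on the compact set $F$, hence bounded, and we take the level $0$. $\square$

*Proof of Corollary 4.3.* Additive matrices are orthogonal to differences of couplings. So translation by an additive matrix preserves $\mathcal N_\Pi(T)$, and the residual of $f_k$ at $T^{k+1}$ is at most $\varepsilon_k+\gamma_k$. For the same reason,

$$
|\langle\Lambda_k,\Delta T\rangle|\le\gamma_k\|\Delta T\|\le\frac{c_T}2\|\Delta T\|^2+\frac{\gamma_k^2}{2c_T}.
$$

Thus (2) implies (6) with $a=c_T/2$, $b=0$ and

$$
e_k=\varepsilon_k+\gamma_k+\sqrt{\varepsilon_k+\gamma_k^2/(2c_T)}=O(\sqrt{\varepsilon_k}+\gamma_k).
$$

If no cap is active, complementarity gives $\Lambda_k=0$. If $\eta_1,\eta_2\le c$ and $T^{k+1}\ge c$, every element of $\mathcal S_1$ or $\mathcal S_2$ lies below $T^{k+1}$. The caps in (3) are then redundant, so (5) holds with $\lambda_\alpha=\lambda_\beta=0$. $\square$

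*Proof of Proposition 4.4.* For $y=(T,\alpha,\beta)\in\mathcal D$, put

$$
R(y)=\big(-\nabla_T\mathcal L(x^k)-\rho(T-T^k),\ \ A(T-\beta^k)-\delta(\alpha-\alpha^k),\ \ A^*(T-\alpha)-\delta(\beta-\beta^k)\big).
$$

Brouwer's theorem states that a continuous self-map of a nonempty compact convex subset of Euclidean space has a fixed point. Apply it to $y\mapsto\operatorname{Proj}_{\mathcal D}(y+R(y))$, and call a fixed point $x^{k+1}$. Then $R(x^{k+1})\in\mathcal N_{\mathcal D}(x^{k+1})$, so this vector has the form (4).

Its last two components give (5), so the masks solve (3). Its first component gives

$$
\nabla f_k(T^k)+\rho\Delta T+\xi_T=0.
$$

The Hessian of $f_k$ is $A+A^*$, so $\|\nabla f_k(T^{k+1})+\xi_T\|\le(\rho+2\|A\|)\|\Delta T\|$. Since $\langle\xi_T,\Delta T\rangle\ge0$, we also have

$$
f_k(T^k)-f_k(T^{k+1})=\rho\|\Delta T\|^2+\langle\xi_T,\Delta T\rangle-\langle\Delta T,A\Delta T\rangle\ge(\rho-\|A\|)\|\Delta T\|^2.
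$$

These are the two conditions in (6) with $e_k=0$. $\square$
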